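# Sweet Spots Need Oblivious Transfer: Utility versus Data Recovery for Light Encoders and Random Linear Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Many defenses for split inference train a hidden representation to be useful to the server and yet hard to invert. We determine what such a "sweet spot" requires when the task is a Gaussian linear readout of efficiently computable unit-norm features of effective rank $R$, and the encoder is *light*, meaning that it holds $o(R)$ task-dependent bits.

Suppose the server predicts the score with mean squared error $\epsilon$, but no polynomial-size attack by the server recovers the features with mean squared error below a constant $\xi>\epsilon$. We prove that oblivious transfer then exists. Neither the threshold $\xi=\epsilon$ nor the range $o(R)$ can be improved. For classification error $\epsilon<1/2$, the conclusion holds when $\xi>2\pi\epsilon(1-\epsilon)/(1-2\epsilon)^2$.

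Conversely, when $R$ is polynomially large, laconic oblivious transfer gives light encoders with vanishing error and no nontrivial recovery. For mixtures of high-rank linear experts with a public expert index, and encoders with polynomially fewer trained bits than experts, sweet spots for the score are equivalent to laconic oblivious transfer.

## 1 Introduction

In split inference, an edge device evaluates the first layers of a network and a cloud server evaluates the rest. The raw input stays on the device, but it can often be reconstructed from the intermediate representation [HZL19]. A common response is to train the encoder so that it keeps what the task needs and obstructs recovery of everything else.

MixCon, by Li, Huang, Peng, Song and Li [LHP+20], does this by adjusting the separability of the representations. Its authors ask whether there are sweet spots at which accuracy is high and inversion is hard. They give experimental evidence, and they prove that approximate inversion is hard in the worst case if $\mathsf{NP}\ne\mathsf{RP}$. That theorem concerns specially constructed weights. It does not say whether an *accurate* encoder can be hard to invert on *typical* data.

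The question is interesting because the device is small. A device that holds the whole model can send the prediction alone. A device that knows nothing about the task can add noise, which harms prediction and recovery together. We ask whether a small trained encoder can do better than noise.

For random linear readouts, we show that any constant improvement yields oblivious transfer (OT), a primitive that suffices for general secure computation. The statement places no condition on the architecture, the loss function or the separability of the representations.

Our contributions are as follows. In each, the task is a Gaussian linear readout of unit-norm features of effective rank $R$, and the attacker is the server.

- **A sharp threshold.** An encoder with $o(R)$ trained bits whose recovery error exceeds its score error by a constant yields OT (Theorem 3.1).
- **Classification.** The same holds if the classification error is a small constant $\epsilon$ and the recovery error exceeds $2\pi\epsilon+O(\epsilon^2)$. This is optimal up to a factor tending to $\pi/2$ (Theorem 3.1 and Section 4).
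- **A converse.** If $R$ is polynomially large, laconic OT removes the trade-off (Theorem 3.3). This direction assembles known tools.
- **An equivalence.** For mixtures of $M$ high-rank experts with a public index, a sweet spot for the score with polynomially fewer than $M$ trained bits exists exactly when laconic OT does (Theorem 3.4).

Section 2 defines the model, Section 3 presents the results, and Section 4 shows that the bounds are tight. Related work and proofs are in the Appendix.

## 2 Preliminary

**Notation.** All objects are indexed by a parameter $n\to\infty$. *Efficient* means computed by randomized circuits of size $\mathrm{poly}(n)$, for honest parties and attackers alike. *Negligible* means $n^{-\omega(1)}$. We write $|\cdot|$ for the Euclidean norm, and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$ for a random vector $Z$.

**Task.** The input $x$ comes from any efficiently samplable distribution. An efficient feature map gives a unit vector $\phi(x)\in\mathbb R^N$, where $N\le\mathrm{poly}(n)$. This may be the normalized input itself, or the last hidden layer of a fixed deep network. The *effective rank* is

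$$R=1/\lambda_{\max}\big(\mathbb E[\phi(x)\phi(x)^\top]\big)\le N .$$

The readout $\theta\sim\mathcal N(0,I_N)$ is independent of $x$. The *score* is $f(x)=\langle\theta,\phi(x)\rangle$, which is a standard Gaussian. The *label* is its sign.

Algorithms receive each Gaussian coordinate as the first $n$ bits of its quantile, which form a uniform string. They compute $\phi$ to within $2^{-n}$. We suppress the resulting negligible errors.

**Distributed inference framework.** A *scheme* consists of three efficient algorithms that share a public uniform string $\sigma$.

1. Training uses $\sigma$, $\theta$ and coins $\omega$ to produce encoder parameters $w\in\{0,1\}^p$, where $p\ge1$. The *server state* is $S=(\sigma,\theta,\omega)$.
2. The client sends $z=h(\sigma,w,x)$. The encoder $h$ may be randomized.
3. The server outputs $s=g(S,z)$.

The scheme is *light* if $p=o(R)$. Only task-dependent bits are counted, so $h$ may contain a pretrained network of any polynomial size. Training on labeled examples is a special case, since examples can be generated from $\theta$.

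**Threat model.** The attacker is the service provider that trained the model. It follows the scheme, and then tries to recover $\phi(x)$ from $(S,z)$. Remark B.7 treats attackers who do not see the training coins.

**Problem formulation.** The *score error* is $\mathbb E(s-f(x))^2$. If $s\in\{\pm1\}$, the *label error* is $\Pr[s\ne\operatorname{sign}f(x)]$.

**Definition 2.1.** A scheme is *$\xi$-hard to invert* if every efficient attack $A$ has recovery error

$$\mathbb E|A(S,z)-\phi(x)|^2\ge\xi-o(1).$$

Outputting zero gives error $1$, so $\xi\le1$. Throughout, $\epsilon$ and $\xi$ are constants, and error bounds are assumed for all large $n$.

## 3 What a Sweet Spot Requires

### 3.1 Oblivious transfer is necessary

In OT, a receiver learns one of a sender's two bits. The sender does not learn which one, and the receiver learns nothing about the other. We use the standard computational notion for semi-honest parties.

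**Theorem 3.1.** *Suppose a task as in Section 2 has a light scheme that is $\xi$-hard to invert. Then OT exists in each of the following cases.*

*(a) The score error is at most $\epsilon$, and $\xi>\epsilon$.*

*(b) The label error is at most $\epsilon<1/2$, and $\xi>\dfrac{2\pi\epsilon(1-\epsilon)}{(1-2\epsilon)^2}$.*

**Corollary 3.2.** *Assume OT does not exist. For every light scheme with score error at most $\epsilon$ and every constant $\gamma>0$, some efficient attack has recovery error at most $\epsilon+\gamma$ for infinitely many $n$.*

For example, a light classifier with 99% accuracy that keeps the recovery error above 0.07 already yields OT. No construction of OT from $\mathsf{NP}\ne\mathsf{RP}$ or $\mathsf{ETH}$ is known. Even one-way functions do not give OT in a black-box way [IR89].

**Proof idea.** We let the client encode many inputs. For each one, the server returns a very noisy version $r_t$ of its prediction. The client forms the vector $y\propto\sum_t r_t\phi(x_t)$, which is correlated with $\theta$.

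We choose the amount of feedback to be much larger than $p$ and much smaller than $R$. The first condition makes the information in $w$ irrelevant. The second ensures that predicting $y$ is no easier for the server than recovering a single $\phi(x_t)$.

At a sweet spot, the correlation between $\theta$ and $y$ then exceeds the product of what the client knows about $\theta$ and what the server knows about $y$. We amplify this excess into a noisy channel whose noise is hidden from both parties. Such a channel gives OT.

### 3.2 Laconic oblivious transfer is sufficient

In laconic OT [CDG+17], the receiver publishes a short digest of a long string $D$. A sender who holds only the digest can then send a single message that reveals $m_{D_j}$ and hides $m_{1-D_j}$. It is known under the computational Diffie–Hellman assumption [DG17, BLSV18]. Definition C.1 gives the version we use.

**Theorem 3.3.** *Assume laconic OT exists. Every task with $R\ge n^{\Omega(1)}$ has a light scheme that is $1$-hard to invert and has score error $o(1)$. The same holds for label error.*

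A *mixture task* has inputs $x=(j,x')$, where $j$ is uniform in $\mathbb Z_M$ and independent of $x'$. Its features are $\phi(x)=e_j\otimes\phi'(x')$. Thus each of $M$ subpopulations has its own linear expert.

**Theorem 3.4.** *Fix a mixture task with $M\ge n^{\Omega(1)}$ in which the effective rank $R'$ of $\phi'$ tends to infinity. The following are equivalent.*

1. *For some constants $\epsilon<\xi$, there is a scheme with $p\le M/n^{\Omega(1)}$ and score error at most $\epsilon$ that is $\xi$-hard to invert even when the attack is told $j$.*
2. *Laconic OT exists.*

So the smallest constant gain on one such task can be compiled into an asymptotically perfect defense for every task in Theorem 3.3.

## 4 Tightness of the Bounds

We first record a counting bound. Suppose that, given $S$, the message $z$ takes at most $K$ values. By Cauchy–Schwarz,

$$\big|\mathbb E[\phi(x)\mathbf 1_{z=k}\mid S]\big|^2\le\Pr[z=k\mid S]/R.$$

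Hence $\|\mathbb E[\phi(x)\mid S,z]\|^2\le K/R$, and every attack satisfies

$$\mathbb E|A(S,z)-\phi(x)|^2\ge1-K/R. \tag{1}$$

In the following examples, $x$ is uniform on the unit sphere and $\phi(x)=x$, so $R=N$. None of them uses a computational assumption.

**The threshold for scores.** Send $x$ with probability $1-\epsilon$, and nothing otherwise. The score error and the optimal recovery error both equal $\epsilon$. So $\xi=\epsilon$ is attainable. The two optimal errors also coincide for additive noise and for every other encoder that ignores $\theta$, because $\mathbb E\langle\theta,v\rangle^2=|v|^2$.

**The threshold for labels.** Send $-x$ with probability $\epsilon$, and $x$ otherwise. The label error is $\epsilon$ and the optimal recovery error is $4\epsilon(1-\epsilon)$. The threshold in Theorem 3.1(b) is larger by a factor of $\pi/(2(1-2\epsilon)^2)$.

**The number of trained bits.** Fix $\gamma\in(0,1)$, and let $w$ hold the signs of the first $p=\lfloor\gamma N\rfloor$ coordinates of $\theta$. Send $\sqrt{2/\pi}\sum_{i\le p}w_ix_i$, rounded to $K=\lfloor\sqrt N\rfloor$ equally spaced values in $[-\sqrt K,\sqrt K]$. The score error is $1-2\gamma/\pi+o(1)$. By (1), the recovery error is $1-o(1)$. So $p=\gamma R$ permits a sweet spot.

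## 5 Discussion and Conclusion

For light encoders and random linear readouts, the trade-off between score error and recovery error is that of plain noise unless the scheme can be turned into OT. Adjusting separability is subject to this bound, as is every other training objective.

The results have limits. They are asymptotic, and they say nothing about tasks simple enough to fit in the encoder. Since OT is believed to exist, Theorem 3.1 identifies what a defense must achieve and is not an unconditional attack. Theorem 3.3 makes the number of trained bits small, but not the client's running time. We do not know whether a sweet spot on an arbitrary task implies laconic OT, or what the best constant is for labels.

---

**Roadmap of Appendix.** Appendix A reviews related work. Appendix B proves Theorem 3.1. Appendix C proves Theorems 3.3 and 3.4.

## A Related Work

### A.1 Hardness of inversion

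Exact inversion of ReLU networks is NP-hard [LJDD19]. MixCon [LHP+20] treats approximate inversion, and [KH23] gives fine-grained lower bounds. These results are worst-case over the weights and do not involve utility.

### A.2 Limits of private representations

Carlini et al. [CDG+21] give distinguishing attacks on encodings used for training. They note that their barriers leave open security against recovery, and that their general theorem excludes encoders with side information about the concept. We study recovery at inference time and allow $o(R)$ bits of such information.

Stadler et al. [SKG+24] show, under a label-uncertainty assumption, that useful representations leak some unintended attribute to a Bayes-optimal attacker. Lower bounds on reconstruction error, such as [HLM26], are also information-theoretic. Neither line of work decides whether computational hardness can improve the trade-off.

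### A.3 Privacy goals that imply cryptography

Private information retrieval implies OT [DMO00]. Accurate two-party differentially private protocols imply key agreement or OT, both for XOR [HNO+18, HMSS19] and for inner products [HMST22, HMS+25]. The inner-product results are the closest to ours. They assume differential privacy for both inputs. Here the server's input is protected only by the length of $w$, the client's input is protected only against average-case reconstruction, and the threshold for scores is exact.

Several of our tools are adapted from earlier work. Lemma B.3 is a squared-loss form of the regularity lemma of [TTV09]. The merging procedure in Lemma B.4 follows [HMSS19], with mean-square leakage in place of log-ratio leakage. The amplification in Appendix C is polarization in the style of [SV03, BDRV19]. Theorem 3.3 is a standard application of laconic OT [CDG+17]; see also [QWW18]. The main new ingredient is the feedback protocol of Section B.3 and its analysis.

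## B Sweet Spots Imply Oblivious Transfer

### B.1 Preliminaries

An OT protocol has *error* $\eta$ if the receiver fails with probability at most $\eta$, and each party has advantage at most $\eta$ in distinguishing the values of the bit that should be hidden from it.

**Fact B.1.** *The following hold for semi-honest parties.*

1. *[CK88] Fix a binary symmetric channel with crossover probability in $(0,1/2)$ and a constant $\eta>0$. A constant number of channel uses gives OT with error $\eta$.*
2. *[Wul07] There is a constant $\eta_0>0$ such that OT with error $\eta_0$ against efficient parties implies OT with negligible error.*

**Definition B.2.** A bit $Y\in\{\pm1\}$ has *leakage at most $b$* given $V$ if every efficient $P$ with values in $[-1,1]$ satisfies, for all large $n$,

$$G(P):=\mathbb E[2P(V)Y-P(V)^2]\le b^2.$$

Note that $G(P)=1-\mathbb E(Y-P)^2\le\|\mathbb E[Y\mid V]\|^2$.

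**Lemma B.3.** *Suppose $Y$ has leakage at most $b$ given $V$. Then there is a bit $\tilde Y$ such that $(V,\tilde Y)$ is computationally indistinguishable from $(V,Y)$, and $q(V)=\mathbb E[\tilde Y\mid V]$ satisfies $\mathbb Eq^2\le b^2+\mathrm{negl}(n)$.*

*Proof.* Diagonalizing over the sizes $n^c$ gives $Z=n^{\omega(1)}$, with $Z\le n^{\log n}$, such that $G(P)\le b^2$ for all circuits of size at most $Z^5$ and all large $n$. Among circuits with $n$-bit outputs in $[-1,1]$, let $q$ maximize $G(q)-\mathrm{size}(q)/Z^4$. Comparison with the zero circuit gives $\mathrm{size}(q)\le Z^5$, so $G(q)\le b^2$.

Let $\psi$ be either $-q$ or a circuit of size at most $Z$ with values in $[-1,1]$. Computing $q+\psi/Z$ and clipping it to $[-1,1]$ takes at most $2Z$ more gates than $q$. Clipping does not decrease $G$. By maximality,

$$\frac2Z\,\mathbb E[(Y-q)\psi]-\frac1{Z^2}\le\frac2{Z^3}+O(2^{-n}).$$

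Therefore $\mathbb E[(Y-q)\psi]\le1/Z$. Taking $\psi=-q$ gives

$$\mathbb Eq^2=G(q)-2\,\mathbb E[(Y-q)q]\le b^2+2/Z.$$

Draw $\tilde Y$ with mean $q(V)$. Any distinguisher can be written as $\psi_0(V)+Y\psi(V)$, so its advantage is $|\mathbb E[(Y-q)\psi]|\le1/Z$. ∎

By a hybrid argument, this replacement can be made in polynomially many independent copies at once.

### B.2 Excess correlation gives oblivious transfer

**Lemma B.4.** *Let an efficient two-party protocol give Alice a bit $U\in\{\pm1\}$ and Bob a bit $Y\in\{\pm1\}$. Suppose $U$ has leakage at most $a$ given Bob's view, and $Y$ has leakage at most $b$ given Alice's view, where $a,b\ge1/\mathrm{poly}(n)$. If $\mathbb E[UY]\ge(1+\gamma)ab$ for a constant $\gamma>0$, then OT exists.*

*Proof.* Fix a small constant $\delta$, and a constant $k$ with $(1+\gamma)^{-2k}\le\delta/2$.

**Base step.** Run the protocol $2k$ times, with the roles exchanged in $k$ of the runs. Each party outputs the product of its bits. Call the product $J$ of the two outputs the *agreement bit*. Its mean is $\rho=(\mathbb E[UY])^{2k}\ge1/\mathrm{poly}(n)$.

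**Merging.** Let $\mathrm{Merge}(1)$ be the base step. For $\ell>1$, $\mathrm{Merge}(\ell)$ runs $\mathrm{Merge}(\lfloor\ell/2\rfloor)$ and $\mathrm{Merge}(\lceil\ell/2\rceil)$. Each party then announces the product of its two outputs. The announcements match exactly when the two agreement bits are equal. In that case the parties keep their first outputs. Otherwise they discard both calls and restart.

By induction, the $\ell$ surviving base steps are distributed as independent steps conditioned on having equal agreement bits. They are independent of everything discarded. The common agreement bit satisfies

$$\Pr[J=\pm1]\propto(1\pm\rho)^\ell.$$

Its mean is nonnegative, so every attempt succeeds with probability at least $1/2$. The expected number of base steps is therefore at most $4^{\lceil\log_2\ell\rceil}\le4\ell^2$. We take $\ell=\lceil1/\rho\rceil$ and abort after $4n\ell^2$ steps, which happens with probability at most $1/n$.

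**The agreement bit is hidden.** Fix one party. In every run of the original protocol, replace the other party's output by the bit from Lemma B.3. The announcements depend on the runs only through these outputs, so the change is computationally undetectable.

In the modified experiment, let $V$ be the fixed party's view of one base step, and let $m(V)=\mathbb E[J\mid V]$. Its mean $\rho'$ differs negligibly from $\rho$. By independence of the $2k$ runs,

$$\mathbb Em^2\le(ab)^{2k}+\mathrm{negl}(n)\le\delta\rho'.$$

In particular $\rho'\le\delta$ and $\ell\rho'=1+O(\delta)$.

Given $J=\pm1$, the surviving views are independent. Each has density $(1\pm m)/(1\pm\rho')$ with respect to the law of $V$, and so has $\chi^2$-divergence at most $4\delta\rho'$ from it. Their joint divergence is at most $e^{4\delta\rho'\ell}-1=O(\delta)$. Successful announcements add no information, since they equal the party's own. Also $\Pr[J=-1]=1/(1+e^2)+O(\delta)$.

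Hence, for either party, the pair (view, $J$) is computationally $O(\sqrt\delta)$-close to (view, $J^\circ$). Here $J^\circ$ is independent of the view and equals $-1$ with probability $1/(1+e^2)$.

**A noisy channel.** To transmit a bit $c$, Alice sends $c$ times her output. Bob multiplies by his output and obtains $cJ$. Up to error $O(\sqrt\delta)$, Alice's view is independent of the noise, and Bob's view can be simulated from $cJ$.

Use this channel in Fact B.1(1) with $\eta=\eta_0/2$. The number of uses does not depend on $\delta$, so for small $\delta$ the total error is at most $\eta_0$. Fact B.1(2) completes the proof. ∎

### B.3 The feedback protocol

Assume the hypotheses of Theorem 3.1. Set

$$\alpha=1-\epsilon\ \text{ in case (a)},\qquad \alpha=1-\frac{2\pi\epsilon(1-\epsilon)}{(1-2\epsilon)^2}\ \text{ in case (b)}.$$

Then $\alpha>1-\xi\ge0$. In case (a), clip $s$ to $[-n,n]$, which increases its error by at most $o(1)$, and put $B=n$. In case (b), put $B=1$. In both cases $|s|\le B$ and $\mathbb Es^2=O(1)$.

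Let $\Lambda=R/p$, which tends to infinity, and define

$$\eta=\Lambda^{-1/8}/B,\qquad T=\lceil p\Lambda^{1/2}/\eta^2\rceil,\qquad\tau=T\eta^2 .$$

Then $T\le\mathrm{poly}(n)$, $\eta B=o(1)$, $p=o(\tau)$ and $\tau=o(R)$. In case (b) we also have $T=o(R)$.

The protocol has four steps.

1. Alice samples $S$ and sends $(\sigma,w)$.
2. Bob samples $x_1,\dots,x_T$ and sends independent encodings $z_1,\dots,z_T$.
3. Alice computes $s_t=g(S,z_t)$. Using fresh coins, she sends bits $r_t\in\{\pm1\}$ with mean $\eta s_t$.
4. Bob computes $y=T^{-1/2}\sum_tr_t\phi(x_t)$ and announces a uniform $i\in[N]$. Alice outputs a bit $U$ with mean $\theta_i/n$. Bob outputs a bit $Y$ with mean $y_i/\sqrt T$.

Let $\mu=\mathbb E[y\mid S]=\sqrt\tau\,\mathbb E[s\phi(x)\mid S]$. For every unit vector $u$, Cauchy–Schwarz gives $\mathbb E[s\langle u,\phi(x)\rangle\mid S]^2\le\mathbb E[s^2\mid S]/R$. Hence

$$\|\mu\|^2\le\tau\,\mathbb Es^2/R=o(1),\qquad\|y\|^2=1+(1-1/T)\|\mu\|^2=1+o(1). \tag{2}$$

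We first bound what Alice knows about $y$.

**Lemma B.5.** *Every efficient, polynomially bounded estimate $\hat y$ computed from Alice's view after Step 3 satisfies*

$$2\,\mathbb E\langle\hat y,y\rangle-\|\hat y\|^2\le1-\xi+o(1).$$

*Proof.* Fix the estimator's coins to their best value. We may assume the left side is positive, which gives $\|\hat y\|\le2\|y\|=O(1)$.

Let $\zeta_t$ consist of $z_t$ and the coins used for $r_t$. Given $S$, the pairs $(x_t,\zeta_t)$ are independent and identically distributed. Define

$$F_t(S,\zeta_t)=\mathbb E[\hat y\mid S,\zeta_t]-\mathbb E[\hat y\mid S].$$

These are projections of $\hat y$ onto mutually orthogonal subspaces, so $\sum_t\|F_t\|^2\le\|\hat y\|^2$. Conditional independence also gives

$$\mathbb E\langle\hat y,y-\mu\rangle=T^{-1/2}\sum_t\mathbb E\langle F_t,r_t\phi(x_t)\rangle.$$

Consider the following attack on $(S,z)$. It draws a feedback bit $r$ for $z$, which determines $\zeta$. It then picks a uniform $t$ and outputs $A=\sqrt T\,rF_t(S,\zeta)$. We have $\mathbb E\langle A,\phi(x)\rangle=\mathbb E\langle\hat y,y-\mu\rangle$ and $\|A\|\le\|\hat y\|$. By (2),

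$$1-\|A-\phi(x)\|^2\ge2\,\mathbb E\langle\hat y,y\rangle-\|\hat y\|^2-o(1).$$

The attack knows $S$, so it can sample fresh copies of $\zeta$. Polynomially many samples estimate $A$ with mean squared error $o(1)$. The claim now follows from Definition 2.1. ∎

Next we bound what Bob knows about $\theta$. Let $\hat\theta$ be the conditional mean of $\theta$ given his view after Step 3. It need not be efficiently computable.

**Lemma B.6.** *We have $\mathbb E\langle\theta,y\rangle\ge(\sqrt\alpha-o(1))\|\hat\theta\|$ and $\|\hat\theta\|=\Omega(\sqrt\tau)$.*

*Proof.* We use a standard consequence of the Donsker–Varadhan inequality. Suppose a law $\nu$ satisfies $\int e^{\langle v,\theta-m\rangle}d\nu\le e^{K|v|^2/2}$ for all $v$. Then every law $\nu'$ satisfies

$$|\mathrm{mean}(\nu')-m|^2\le2K\,\mathrm{KL}(\nu'\,\|\,\nu). \tag{3}$$

Let $W$ be Bob's view before Step 3, and let $P$ be the law of $(\theta,W,r)$. Since $w$ has $p$ bits, $I(\theta;W)\le p$.

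Given functions $u_t(\theta,W)\in[-1,1]$, define a reference law $Q$. Under $Q$, the variables $\theta$ and $W$ are independent with their original marginals, and the $r_t$ are conditionally independent with means $\eta u_t$.

Two bits with means $c,c'=o(1)$ have divergence $(1+o(1))(c-c')^2/2$. The chain rule and convexity therefore give

$$\mathbb E_P\,\mathrm{KL}(P_{\theta\mid W,r}\,\|\,Q_{\theta\mid W,r})\le\mathrm{KL}(P\,\|\,Q)\le p+(1+o(1))\frac{\eta^2}2\sum_t\mathbb E(s_t-u_t)^2. \tag{4}$$

**Case (a).** Take $u_t=0$, so that $Q_{\theta\mid W,r}=\mathcal N(0,I)$. By (3) and (4),

$$\|\hat\theta\|^2\le2p+(1+o(1))\tau\|s\|^2.$$

Let $\kappa=\mathbb E[sf(x)]$, so that $\kappa\le\|s\|$. The error bound says $2\kappa-\|s\|^2\ge\alpha-o(1)$. Thus $\kappa$ and $\|s\|$ are $\Theta(1)$, and

$$\kappa^2/\|s\|^2\ge2\kappa-\|s\|^2\ge\alpha-o(1). \tag{5}$$

Finally, $\mathbb E\langle\hat\theta,y\rangle=\mathbb E\langle\theta,y\rangle=\sqrt\tau\,\kappa$. Both claims follow from $p=o(\tau)$ and (2).

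**Case (b).** Let $X$ be the $T\times N$ matrix with rows $\phi(x_t)$. For large $n$ we have $T\le N$. Replacing the singular values of $X$ by $1$ gives a matrix $O$ with orthonormal rows $o_t$. Since $(c-1)^2\le(c^2-1)^2$ for $c\ge0$,

$$\mathbb E|X-O|_F^2\le\mathbb E|XX^\top-I|_F^2\le T^2/R=o(T). \tag{6}$$

Put $\lambda=1-2\epsilon$ and $u_t=\lambda\operatorname{sign}\langle\theta,o_t\rangle$. Given $X$, this sign differs from the label of $x_t$ with probability at most $|o_t-\phi(x_t)|/2$. By (6) and the bound on the label error,

$$T^{-1}\sum_t\mathbb E(s_t-u_t)^2\le1-\lambda^2+o(1).$$

Under $Q_{\theta\mid W,r}$, the coordinates $\langle\theta,o_t\rangle$ are independent, and the orthogonal part of $\theta$ is an independent standard Gaussian. The $t$-th coordinate has density $1+c\operatorname{sign}(\cdot)$ with respect to $\mathcal N(0,1)$, where $c=\eta\lambda r_t$. With $\Phi$ the Gaussian distribution function, its moment generating function is

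$$e^{v^2/2}\big(1+c(2\Phi(v)-1)\big)\le\exp\big(c\sqrt{2/\pi}\,v+(1+\eta)v^2/2\big),$$

because $|2\Phi''|\le1$. Put $\beta=\lambda\sqrt{2/\pi}$. Then (3) and (4) give

$$\|\hat\theta-\beta\eta\,O^\top r\|^2\le\tau(1-\lambda^2+o(1)).$$

We now replace $O$ by $X$. Write $\mathbf s=(s_t)_t$. The entries of $r-\eta\mathbf s$ are conditionally independent and centered, with variance at most $1$. Hence

$$\|(O-X)^\top r\|^2\le\mathbb E|O-X|_F^2+2\eta^2\big(\|O^\top\mathbf s\|^2+\|X^\top\mathbf s\|^2\big)=o(T).$$

Here we used (6), $\|O^\top\mathbf s\|^2=T$, and $\|X^\top\mathbf s\|^2\le T+T^2/R$, the last by the calculation in (2). Since $\eta X^\top r=\sqrt\tau\,y$,

$$\|\hat\theta/\sqrt\tau-\beta y\|^2\le1-\lambda^2+o(1).$$

Note that $(1-\lambda^2)/\beta^2=1-\alpha<1$. So, in the Hilbert space of random vectors, $\hat\theta/\sqrt\tau$ lies in a ball around $\beta y$ of relative radius $\sqrt{1-\alpha}+o(1)$. Every point of that ball has norm $\Omega(1)$ and has cosine at least $\sqrt\alpha-o(1)$ with $y$. Since $\mathbb E\langle\hat\theta,y\rangle=\mathbb E\langle\theta,y\rangle$, both claims follow. ∎

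### B.4 Proof of Theorem 3.1

Fix a small constant $\gamma>0$. Given Bob's view, $U$ has mean $\hat\theta_i/n$. So its leakage is at most

$$a=\frac{(1+\gamma)\|\hat\theta\|}{n\sqrt N}.$$

Let $P$ be an efficient predictor of $Y$ from Alice's view. Let $\hat y_i$ be $\sqrt T$ times its output when the announced index is $i$. Then $G(P)=(2\,\mathbb E\langle\hat y,y\rangle-\|\hat y\|^2)/(TN)$. By Lemma B.5, the leakage of $Y$ is at most

$$b=\sqrt{\frac{1-\xi+\gamma}{TN}}.$$

By Lemma B.6, $a\ge1/\mathrm{poly}(n)$ and

$$\mathbb E[UY]=\frac{\mathbb E\langle\theta,y\rangle}{nN\sqrt T}\ge\frac{\sqrt\alpha-o(1)}{(1+\gamma)\sqrt{1-\xi+\gamma}}\;ab.$$

Since $\alpha>1-\xi$, the last fraction exceeds $1$ by a constant when $\gamma$ is small. Lemma B.4 gives OT. ∎

**Remark B.7.** Suppose training outputs the head $g$ as a circuit, and hardness holds only against attacks that see $(\sigma,\theta,w,g,z)$ but not $\omega$. Then key agreement still follows.

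Indeed, the same proof gives OT with arbitrarily small constant error for views from which the training coins are deleted. These views contain the transcript. Let the sender use random bits $(m_0,m_1)$, and let the receiver choose $m_0$. An eavesdropper who predicts $m_0$ would, by receiver privacy, also predict it when the receiver chooses $m_1$. This contradicts sender privacy. The resulting weak key agreement amplifies by [Hol05].

## C Sweet Spots and Laconic Oblivious Transfer

### C.1 Preliminaries

**Definition C.1.** A laconic OT scheme has a public uniform string $\sigma$ and efficient algorithms Hash, Send and Receive. Fix a database $D$, a position $j$ and bits $m_0,m_1$, all independently of $\sigma$. Let

$$\mathrm{ct}=\mathrm{Send}(\sigma,\mathrm{Hash}(\sigma,D),j,m_0,m_1).$$

We require two properties.

- $\mathrm{Receive}(\sigma,D,j,\mathrm{ct})=m_{D_j}$, except with negligible probability.
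- Changing $m_{1-D_j}$ leaves $(\sigma,\mathrm{ct})$ computationally indistinguishable.

*Laconic OT exists* if, for every polynomial database length and every constant $c>0$, there is such a scheme with digests of at most $n^c$ bits.

We also use garbled circuits [Yao86]. A garbled circuit, together with one label per input bit, reveals the output on that input. It can be simulated from this output and the circuit size. Garbled circuits follow from one-way functions, and hence from OT [IL89].

Laconic OT implies OT. A receiver with choice bit $c$ picks a random $D$ much longer than its digest, and a random $j$. It sends $\sigma$, the digest, $j$ and $D_j\oplus c$, and the sender orders its two bits accordingly. The digest carries $o(1)$ bits of information about $D_j$, so Fact B.1(2) applies.

The next lemma is the tree construction of [CDG+17]. We include the argument because our definition fixes $D$ before $\sigma$.

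**Lemma C.2.** *Assume one-way functions exist. If some scheme as in Definition C.1 has digests at most half as long as its databases, then laconic OT exists.*

*Proof.* By padding, let digests have $p'$ bits and databases $2p'$ bits. Hash a long database along a binary tree, with an independent public string for each level.

To send at position $j$, first garble the circuit that maps a digest to the ciphertext for $(m_0,m_1)$ at the position of $j$ within its leaf. Then move up the path. At each node, garble the circuit that maps a digest to ciphertexts offering the input labels of the previous circuit, at the $p'$ positions that hold the child on the path. The coins of Send are hard-wired. Transmit all the garbled circuits and the labels of the root digest. The receiver evaluates them from the root down.

For privacy, also proceed from the root down. Replace each garbled circuit by its simulation, and then replace the unchosen messages in its output by zeros. The second replacement is valid because the database at each level is independent of that level's public string.

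The digest length does not depend on the database length. Running the construction with a small power of $n$ as security parameter makes it at most $n^c$. ∎

### C.2 Proof of Theorem 3.3

Let $w$ be a digest of the bits of $\theta$, of length at most $\sqrt R$. Put $K=\lfloor\sqrt R\rfloor$. The client garbles the circuit that maps $\theta$ to $\langle\theta,\phi(x)\rangle$, rounded to $K$ equally spaced values in $[-\sqrt K,\sqrt K]$. It sends this circuit and transfers the input labels by laconic OT. The server obtains the rounded score $s$, which has error $o(1)$.

By the privacy of laconic OT, and then of garbling, the message can be simulated from $(S,s)$, even for a distinguisher who knows $x$. Projecting an attack's output onto the unit ball only reduces its error, so we may treat that error as a bounded efficient test. By (1), it is at least $1-K/R-o(1)=1-o(1)$.

For labels, garble the sign instead. ∎

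### C.3 Proof of Theorem 3.4

**(2) implies (1).** Use the preceding construction with digests of at most $\sqrt M$ bits and $K=\lfloor\sqrt{R'}\rfloor$. Applying Eq. (1) conditionally on $j$ gives recovery error at least $1-K/R'-o(1)=1-o(1)$.

**(1) implies (2).** Since $R\ge M$, Theorem 3.1 gives OT and hence one-way functions. By Lemma C.2, it suffices to handle databases $D\in\{0,1\}^M$ with digests of at most $M/2$ bits. As before, clip $s$ to $[-n,n]$.

*One instance.* The public string contains $\sigma$, training coins $\omega$, a uniform shift $u\in\mathbb Z_M$, and $2M$ independent Gaussian experts $\theta_{j,c}$. The receiver builds $\theta$ by placing $\theta_{j,D_j}$ in block $j+u$, for every $j$. Its digest is the trained parameter $w$.

Put $L=\log n$. For a position $j$ and a value $c\in\{0,1\}$, the sender samples $x'$ and publishes $z=h(\sigma,w,(j+u,x'))$. It privately draws a bit $Y\in\{\pm1\}$ with mean $\langle\theta_{j,c},\phi'(x')\rangle/L$, clipped to $[-1,1]$. Clipping occurs with negligible probability.

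For fixed $D$ and $j$, the state $S$, the input $(j+u,x')$ and $z$ have exactly their distribution in the task. Let $V$ consist of the public string and $z$. There are two cases.

- Suppose $c=D_j$. The receiver computes $s=g(S,z)$. By (5), $\mathbb E[sY]\ge a\|s\|$, where $a=(\sqrt{1-\epsilon}-o(1))/L$.
- Suppose $c\ne D_j$. Then $\theta'=\theta_{j,c}$ is independent of $(S,x,z)$. An attack holding $(S,j+u,z)$ can generate $V$ with a $\theta'$ of its own. Given a predictor $P(V)$, it estimates $A=L\,\mathbb E[\theta'P\mid S,j+u,z]$ by sampling. Bessel's inequality gives $\|A\|^2\le L^2\,\mathbb EP^2$. Also $\mathbb E\langle A,\phi'(x')\rangle=L^2\,\mathbb E[PY]+o(1)$. Hardness against the attack $e_{j+u}\otimes A$ therefore gives $L^2G(P)\le1-\xi+o(1)$.

Since $\epsilon<\xi$, in the second case $Y$ has leakage at most $(1-\gamma)a$ given $V$, for some constant $\gamma>0$.

*Amplification.* All instances below are independent, and the values $c=0,1$ use separate instances. Write messages as $\pm1$. Put

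$$k=\lceil\sqrt{\log n}\rceil,\qquad\delta=(1-\gamma)^k,\qquad\ell=\lceil1/(\delta a^{2k})\rceil=n^{o(1)}.$$

To transmit $m_c$, the sender forms $\ell$ products $Y^*_1,\dots,Y^*_\ell$, each of $k$ bits, and publishes $m_cY^*_t$ for every $t$.

If $c=D_j$, the receiver forms the corresponding products $s_t^*$ of its predictions. It outputs the sign of $\sum_ts_t^*\cdot m_cY_t^*$. By Chebyshev's inequality, it errs with probability at most $1/(\ell a^{2k})\le\delta$.

If $c\ne D_j$, replace every bit $Y$ as in Lemma B.3. Jointly with its views, each published bit then has $\chi^2$-divergence at most $\delta^2a^{2k}+\mathrm{negl}(n)$ from a uniform bit. Over all $\ell$ bits the divergence is $O(\delta)$. So the two values of $m_c$ give distributions at statistical distance $O(\sqrt\delta)$.

Finally, take an odd $r=\Theta(\log n)$. Write $m_c$ as a product of $r$ random shares, send each share $r$ times, and decode each share by majority. The failure probability is at most $r2^r\delta^{r/2}$. By the XOR lemma for statistical distance [SV03], the distance for the unchosen message in the modified experiment is at most $(O(r\sqrt\delta))^r$. Both quantities are negligible.

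The construction uses $2r^2\ell k=n^{o(1)}$ instances. Its digest therefore has $p\cdot n^{o(1)}\le M/2$ bits, as required. ∎
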